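\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{informal}{Theorem \ref{thm:main} (informal)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\gap}{\bar\Delta}
\newcommand{\yh}{\widehat{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SCB}{\textup{\textsf{SquareCB}}}
\newcommand{\IGW}{\mathsf{IGW}}

\title{Beyond Estimation Error:\\ Inverse Gap Weighting Is Near-Optimal\\ for Every Class of Contextual Bandits}
\author{Claude}
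\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \SCB{} algorithm of Foster and Rakhlin plays each action with probability inversely proportional to its estimated gap. Its guarantee depends on the error of a regression oracle, and is known to be optimal only for special families of function classes. We prove that the rule is near-optimal for every class. Let $R(T)$ be the minimax regret of an arbitrary class with $K$ actions and adaptively chosen contexts. For every prior, \SCB{} with posterior-mean predictions and a self-tuned learning rate has Bayesian regret at most $4K\cdot R(\lceil T/K\rceil)$. There is no entropy term and no logarithmic factor. In the worst case, adding one expert to any regression oracle lets the original algorithm attain every minimax rate $T^\alpha$ with $\alpha\ge1/2$, up to a factor $O(\sqrt{K\log T})$. We also obtain a complexity measure that determines $R(T)$ within a factor $K$ for every class. No rule that sees only the posterior of the current losses has a better dependence on $K$, and the Bayesian guarantee fails if the benchmark is the minimax regret for i.i.d.\ contexts. The main idea is that an adversary can confine any competing algorithm to a subsample of the data that \SCB{} collects.
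\end{abstract}

\section{Introduction}

We study whether one exploration rule can serve for all contextual bandit problems. \citet{FR20} proposed a candidate. Their algorithm \SCB{} asks a regression oracle to predict the loss of each action, and turns the predictions into probabilities by the inverse gap weighting scheme of \citet{AL99}. With $K$ actions, its regret is $O(\sqrt{KT\cdot\mathrm{Est}})$, where $\mathrm{Est}$ is the cumulative squared error of the oracle. They put forward the thesis that this reduction is universal: whatever the class $\cF$ of loss functions, some oracle makes it minimax optimal.

Existing theory falls short of this thesis in three ways.
\begin{enumerate}
\item The matching lower bound of \citet{FR20} concerns product classes with polynomial entropy, and it holds for an enlargement of the given class.
\item Estimation can be much harder than acting well. There are classes with minimax regret $O(\sqrt T)$ on which every oracle has $\mathrm{Est}=\Omega(T)$.
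\item The later theory of the decision-estimation coefficient \citep{FKQR21,FGH23} gives lower bounds for all classes. Its upper bounds exceed them by a factor that depends on the estimation complexity, and for rich classes this factor can be polynomial in $T$.
\end{enumerate}
One might therefore expect optimal exploration to depend on the class in an intricate way. An action can be worth playing only because it reveals a pointer to another informative action, and a rule that looks at predicted gaps knows nothing of such structure.

We show that when an adaptive adversary chooses the contexts, exploiting such structure saves at most a factor $O(K)$ in minimax regret. Our proof does not measure the complexity of $\cF$. It compares inverse gap weighting directly with an arbitrary algorithm.

\subsection{Setup}

The action set is $[K]$ with $K\ge2$. The context set $\cX$ and the class $\cF\subseteq[0,1]^{\cX\times[K]}$ are arbitrary. An \emph{instance} is a pair $e=(f,\chi)$, where $f\in\cF$ and $\chi$ is a strategy for choosing contexts. In round $t$ the learner sees $x_t=\chi(a_1,y_1,\dots,a_{t-1},y_{t-1})$, selects $a_t\in[K]$, and observes a loss $y_t\sim\mathrm{Ber}(f(x_t,a_t))$.

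An \emph{algorithm} $\pi$ maps each history $h_t=(x_1,a_1,y_1,\dots,x_t)$ to a distribution $p_t$ on $[K]$. With the gap $\Delta_f(x,a)=f(x,a)-\min_bf(x,b)$, the regret and the minimax regret are
\[
\Reg_T(\pi,e)=\E\sum_{t=1}^T\Delta_f(x_t,a_t),\qquad R(T)=\inf_\pi\sup_e\Reg_T(\pi,e).
\]
This is the realizable model with adaptive contexts of \citet{FR20}, in a normal form. A randomized learner is described by its conditional action probabilities, a randomized adversary is a mixture of deterministic ones, and a loss in $[0,1]$ can be replaced by a coin with the same mean.

A \emph{prior} $\nu$ is a finitely supported distribution on instances, and the Bayesian regret is $\Reg_T(\pi,\nu)=\E_{e\sim\nu}\Reg_T(\pi,e)$. Under a prior, the contexts may carry information about $f$.

\subsection{Contributions}

Our main result concerns \SCB{} with posterior means as predictions and a learning rate computed from the posterior (Algorithm~\ref{alg:main}).

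\begin{informal}
For every class $\cF$, every prior and every horizon $T$, self-tuned \SCB{} has Bayesian regret at most $4K\cdot R(\lceil T/K\rceil)$.
\end{informal}

The overhead is never more than $4K$, and it is $O(\sqrt K)$ when $R$ grows like $\sqrt T$. Theorem~\ref{thm:fixed} treats a fixed learning rate and an arbitrary oracle. It shows that only the avoidable part of the oracle's error needs to be paid for. Theorem~\ref{thm:worst} converts both results into worst-case guarantees, and so proves the universality thesis for adaptive contexts.

Section~\ref{sec:limits} gives two limits. The dependence on $K$ is optimal among all rules that see only the posterior of the current loss vector. For i.i.d.\ contexts, \SCB{} with exact posterior means can have regret $\Omega(T^{3/5})$ on a class where $O(\sqrt{T\log T})$ is possible.

\subsection{Towards the minimax regret of every class}

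\citet{FR20} ask for the minimax rates of infinite classes when the number of actions is small. Once a single rule is near-optimal, the infimum over algorithms can be removed from this question. We show that $R(T)$ is determined, within a factor $K$, by the largest amount of regret that a sampling process can spend on its least funded action. A scale-sensitive version $\dim_\eps(\cF)$ of this quantity satisfies
\[
\frac12\sup_{\eps>0}\eps\min\Big\{T,\frac{\dim_\eps(\cF)}{K}\Big\}\le R(T)\le2\int_0^1\min\{T,\dim_\eps(\cF)\}\,d\eps
\]
for every class. To our knowledge, these are the first bounds for general value classes whose ratio does not depend on the class. The results are statistical: the oracles involved need not be efficiently computable.

\subsection{Related work}

\paragraph{Inverse gap weighting.}
The rule has been adapted to offline oracles \citep{SX22,QZ26}, misspecification \citep{FGMZ20} and small losses \citep{FK21}. \citet{FRSX21} obtain gap-dependent bounds with a learning rate tuned by confidence widths, which is the closest precedent for our tuning. All of these analyses bound regret by estimation error. For linear classes with adaptive contexts, \citet{Jin26} improves the factor $\sqrt K$ in the \SCB{} bound to $K^{1/4}$.

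\paragraph{General complexity measures.}
\citet{CFHQRX24} supplement the decision-estimation coefficient with a fractional covering number. They characterize learnability of stochastic bandits, and determine the sample complexity of convex model classes up to a polynomial. Their framework allows large action spaces. Ours loses a factor $K$, but needs no convexity and loses nothing else.

\paragraph{Bayesian analyses.}
The information ratio \citep{RV18} bounds Bayesian regret through the decrease of entropy. \citet{LS19} allow other potentials and pass to worst-case bounds by duality. \citet{GM14} compare Thompson sampling with the Bayes-optimal policy, counting suboptimal pulls, in cases such as two independent arms.

\paragraph{Ideas used in the proof.}
Replaying a bandit algorithm on logged data by rejection sampling is a standard method of offline evaluation \citep{LCLW11,DELL12}. There, an acceptance rate that depends on the context is a source of bias. We use such a rate on purpose and attribute the bias to the adversary. Choosing among $K$ options with probabilities inversely proportional to cost, so as to spend equally on each, is the principle of the Harmonic algorithm in competitive analysis \citep{RS94}.

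\subsection{Additional notation}

We write $\mathrm{Ber}(y;\mu)=\mu^y(1-\mu)^{1-y}$ and set $0/0=0$. Logarithms are natural. Since gaps are nonnegative, $R$ is nondecreasing.

\section{The reduction: self-tuned \SCB}\label{sec:alg}

\subsection{Regression oracles}

A \emph{regression oracle} maps each history $h_t$ to a prediction $\yh_t\in[0,1]^K$. For a learning rate $\gamma>0$, the distribution $\IGW_\gamma(\yh)$ selects $b\in\arg\min_a\yh(a)$ and sets
\[
p(a)=\frac1{K+\gamma(\yh(a)-\yh(b))}\quad(a\ne b),\qquad p(b)=1-\sum_{a\ne b}p(a).
\]
Ties may be broken by any randomized rule that depends on the history. \SCB{} plays $a_t\sim\IGW_\gamma(\yh_t)$.

The \emph{Bayes oracle} of a prior returns $K+1$ conditional means:
\[
m_t(a)=\E[f(x_t,a)\mid h_t],\qquad v_t=\E\big[\min_af(x_t,a)\mid h_t\big].
\]
As functions of $h_t$, these do not depend on the algorithm that chose the actions. We write
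\[
\gap_t(a)=m_t(a)-v_t,\qquad r_t=\min_a\gap_t(a).
\]
Thus $\gap_t(a)$ is the posterior expected gap of $a$, and $r_t$ is the expected regret of the greedy action.

\subsection{The algorithm}

\begin{algorithm}[h]
\caption{Self-tuned \SCB}\label{alg:main}
For $t=1,2,\dots$:
\begin{enumerate}
\item Observe $x_t$, obtain $(m_t,v_t)$ from the Bayes oracle, and set $r_t=\min_am_t(a)-v_t$.
\item If $r_t>0$, draw $a_t\sim\IGW_{K/r_t}(m_t)$. Otherwise play a minimizer of $m_t$.
\item Observe $y_t$ and update the oracle.
\end{enumerate}
\end{algorithm}

This learning rate gives each non-greedy action probability $r_t/(K\gap_t(a))$. The algorithm therefore spends the same expected regret $r_t/K$ on each of them.

\begin{theorem}\label{thm:main}
Let $\pi$ be any algorithm and $n\ge1$. Suppose that $\Reg_n(\pi,(f,\chi))\le\psi(f)$ for every instance, where $\psi:\cF\to[0,\infty)$. Then for every prior $\nu$ and every $T$, the Bayesian regret of Algorithm~\ref{alg:main} over $T$ rounds is at most
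\[
2\Big(K+\frac Tn\Big)\,\E_\nu\psi(f).
\]
In particular, it is at most $4K\cdot R(\lceil T/K\rceil)$.
\end{theorem}

We point out three features of this result.
\begin{itemize}
\item The algorithm does not depend on $\pi$, $\psi$ or $T$. It competes with all algorithms at all horizons.
\item If $R(n)\le Cn^\alpha$ for some $\alpha\in[0,1]$ and $T\ge K$, the regret is at most $8CK^{1-\alpha}T^\alpha$. Logarithmic and bounded regret are inherited as well.
\item The function $\psi$ is arbitrary. Any achievable gap-dependent or model selection guarantee is matched, on average over the prior, within a factor $4K$.
\end{itemize}

A fixed learning rate cannot follow $R$ below $\sqrt T$. Let one action have loss $1/2$, and let a second have loss $0$ with prior probability $1/3$ and loss $1$ otherwise. Then $R(T)\le1/2$, while \SCB{} with $\yh_t=m_t$ has regret of order $\min\{\gamma,T\}+T/(2+\gamma)$. The next theorem shows that the $\sqrt T$ barrier is the only obstruction.

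\begin{theorem}\label{thm:fixed}
Suppose that $R(n)\le A\sqrt n$ for all $n\le T$, where $A>0$. For every prior, every regression oracle and every $\gamma>0$, the Bayesian regret of \SCB{} is at most
\[
\frac{3KT}\gamma+10\gamma\big(\Err+A^2\log(eT)\big),\qquad\text{where}\quad\Err=\E\sum_{t=1}^T\big(\yh_t(a_t)-m_t(a_t)\big)^2.
\]
\end{theorem}

The usual estimation error is the sum of $\Err$ and the cumulative posterior variance of $f(x_t,a_t)$. No oracle can reduce the second term. Theorem~\ref{thm:fixed} replaces it by a quantity that depends only on the minimax regret.

\subsection{Examples and applications}

Let $\cG$ be a finite class and $T\ge K$. We use that Exp4, run on the greedy policies of $\cG$, has expected regret at most $\sqrt{2Kn\log|\cG|}$ to each of them \citep[Chapter 4]{BC12}.

\paragraph{Unlearnable baselines.}
Let $\cX$ be infinite and $f(x,a)=b(x)+g(x,a)$, where $g\in\cG$ and $b$ is arbitrary, both with values in $[0,1/2]$ \citep[cf.][]{KWS18}. With fresh contexts and random $b$, every oracle has squared error at least $T/16$. The bound $\sqrt{KT\cdot\mathrm{Est}}$ is then vacuous. Theorem~\ref{thm:main} gives $8K\sqrt{T\log|\cG|}$.

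\paragraph{Misspecification.}
Let $\cF$ contain all functions, and let $\delta(f)$ be the uniform distance from $f$ to $\cG$. Exp4 satisfies the hypothesis of Theorem~\ref{thm:main} with $\psi(f)=\sqrt{2Kn\log|\cG|}+2n\delta(f)$. The Bayesian regret of Algorithm~\ref{alg:main} is thus at most $8K\sqrt{T\log|\cG|}+16T\,\E\delta(f)$, for all $\cG$ simultaneously.

\paragraph{Informative actions.}
Take one context and the two functions $(\frac18\mp\eps,\frac18\pm\eps,\frac12\pm\frac14)$, with $\eps=1/(100\sqrt T)$. Sampling the third action shows that $R(T)=O(\log T)$. Thompson sampling and optimism over $\cF$ never play that action, and they suffer $\Omega(\sqrt T)$. This familiar example \citep[cf.][]{RV18} shows that neither method satisfies an analogue of Theorem~\ref{thm:main}.

\subsection{Simulation perspective}

Both theorems follow from one inequality, which holds for any way of collecting data.

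\begin{definition}
A \emph{run} of length $T$ consists of a random $f\in\cF$, a filtration $(\fF_t)_{t=0}^T$ and variables $(x_t,p_t,a_t,y_t)_{t\le T}$ on a finite probability space. We require that $(x_t,p_t)$ be $\fF_{t-1}$-measurable, that $(a_t,y_t)$ be $\fF_t$-measurable, and that
\[
\Prob(a_t=a,\ y_t=y\mid\fF_{t-1},f)=p_t(a)\,\mathrm{Ber}(y;f(x_t,a)).
\]
For a run, we put
\[
\gap_t(a)=\E[\Delta_f(x_t,a)\mid\fF_{t-1}],\qquad r_t=\min_a\gap_t(a),\qquad\lambda_t=\min_ap_t(a)\gap_t(a).
\]
\end{definition}

An algorithm and a prior produce a run with $\fF_{t-1}=\sigma(h_t)$. A general run may also reveal side information about $f$. The quantity $\lambda_t\le r_t$ is the regret spent on the least funded action in round $t$.

\begin{lemma}[Simulation]\label{lem:sim}
Let $\pi,n,\psi$ be as in Theorem~\ref{thm:main}. In any run, and for any $\fF_{t-1}$-measurable weights $0\le w_t\le\lambda_t$,
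\[
\E\sum_{t=1}^Tw_t\le\E\Big[\psi(f)\Big(1+\frac1n\sum_{t=1}^T\frac{w_t}{r_t}\Big)\Big].
\]
If $n\ge T$, the right side may be replaced by $\E\psi(f)$. In particular, $\E\sum_t\lambda_t\le R(T)$.
\end{lemma}

The proof builds an adversary for $\pi$ that carries out the run in private. In each round it computes the posterior expected regret that $\pi$ would incur on the current context. It shows the context to $\pi$ with probability $w_t$ divided by this regret. A context on which $\pi$ would explore heavily is thus shown rarely, and every sample that $\pi$ takes can be counted as a sample of the run. So $\pi$ never knows more than the run does, and it pays exactly $w_t$ per private round.

\section{Optimality and universality}\label{sec:opt}

We now remove the prior. Some care is needed in stating a worst-case result, since an unrestricted oracle could make \SCB{} imitate another algorithm by reporting false predictions. We therefore require the oracle to predict nearly as well as any oracle named in advance, on every sequence.

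\begin{theorem}[Universality]\label{thm:worst}
Fix $\cF$ and $T$. The following hold with suitable tie-breaking.
\begin{enumerate}
\item[(a)] Suppose that $R(n)\le A\sqrt n$ for all $n\le T$, where $A\ge1$, and let $B$ be any regression oracle. There is one further expert such that the exponentially weighted average of $B$ and this expert has two properties. Its square loss exceeds that of $B$ by at most $2\log2$ on every sequence. With this oracle and $\gamma=\frac1{3A}\sqrt{KT/\log(eT)}$, \SCB{} has regret at most
\[
17A\sqrt{KT\log(eT)}\quad\text{on every instance.}
\]
\item[(b)] If $\cF$ and $\cX$ are finite, there are a prior and a version of its Bayes oracle with which Algorithm~\ref{alg:main} has regret at most $4K\cdot R(\lceil T/K\rceil)$ on every instance.
\end{enumerate}
\end{theorem}

If $R(n)=O(n^\alpha)$ with $\alpha\ge1/2$, part (a) gives regret $O(T^\alpha\sqrt{K\log T})$. It needs no product structure, no entropy condition and no change to the class. Taking $B$ to be a minimax regression algorithm yields one oracle that is near-optimal for prediction and for decision making.

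Lemma~\ref{lem:sim} also identifies the minimax regret itself. Define
\[
\mathfrak{C}(T)=\sup_{\text{runs of length }T}\ \E\sum_{t=1}^T\lambda_t.
\]

\begin{definition}
A round of a run is \emph{$\eps$-hard} if $r_t\ge\eps$ and $\lambda_t\ge\eps/K$. We let $\dim_\eps(\cF)$ be the supremum, over runs of all lengths, of the expected number of $\eps$-hard rounds.
\end{definition}

In words, $\dim_\eps(\cF)$ is how long every action can keep an expected gap of $\eps$ while regret $\eps/K$ per round is spent on testing each one.

\begin{theorem}[Minimax regret]\label{thm:char}
For every class $\cF$ and every $T$, we have $\mathfrak C(T)\le R(T)\le K\cdot\mathfrak C(T)$ and
\[
\frac12\sup_{\eps>0}\eps\min\Big\{T,\frac{\dim_\eps(\cF)}K\Big\}\le R(T)\le2\int_0^1\min\{T,\dim_\eps(\cF)\}\,d\eps.
\]
\end{theorem}

Hence $R(T)=o(T)$ if and only if $\dim_\eps(\cF)$ is finite for all $\eps>0$. If $\dim_\eps(\cF)\asymp\eps^{-q}$ as $\eps\to0$ with $q>1$, then $R(T)\asymp T^{1-1/q}$ for fixed $K$, with no logarithmic loss.

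A single run certifies a lower bound on $\dim_\eps$, much as a tree certifies a lower bound on the Littlestone dimension. Upper bounds are certified by a one-round inequality, in the manner of the Burkholder method \citep{FRS18}. Whether a round is $\eps$-hard depends only on $x_t$, $p_t$ and the current law $\beta$ of $f$, so we may speak of $\eps$-hard triples $(\beta,x,p)$.

\begin{proposition}\label{prop:pot}
We have $\dim_\eps(\cF)\le D$ if and only if there is a concave function $\Psi$, from finitely supported laws on $\cF$ to $[0,D]$, such that $\Psi(\beta)-\E\Psi(\beta')\ge1$ for every $\eps$-hard triple $(\beta,x,p)$. Here $\beta'$ is the posterior after one sample at $x$ with $a\sim p$. For finite $\cF$ one may take $\Psi$ to be $K/(2\eps^2)$ times the entropy.
\end{proposition}

\paragraph{Discussion.}
The entropy potential gives $R(T)\le\sqrt{8KT\log|\cF|}$, the standard rate for finite classes. Proposition~\ref{prop:pot} shows that every class has potentials for which the same per-round argument is nearly tight. When the analysis through estimation error gives the wrong rate, it is enough to change the potential. The exploration rule can stay as it is.

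\section{On the limits of universality}\label{sec:limits}

A \emph{local rule} chooses $p_t$ as a function of $T$, the past actions and losses, and the posterior laws of the vectors $f(x_s,\cdot)$ given $h_s$, for $s\le t$. It does not otherwise see the contexts or the class. Examples are Algorithm~\ref{alg:main}, Thompson sampling, and information-directed sampling aimed at the current best action.

\begin{theorem}\label{thm:local}
Let $K\ge3$, let $D$ be a sufficiently large multiple of $100$, and put $T=100K^2D^2$. For every local rule there is a class with
\[
R(n)\le65D\min\{1,Kn/T\}\quad\text{for all }n\le T,
\]
and a prior on which the rule has Bayesian regret at least $KD/12000$.
\end{theorem}

So no local rule improves on the order $K\cdot R(\lceil T/K\rceil)$. Since $\min\{1,u\}\le u^\alpha$, the same example shows that the overhead $K^{1-\alpha}$ is necessary for each $\alpha\in[0,1]$.

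The adversary in Lemma~\ref{lem:sim} withholds contexts adaptively, and this cannot be avoided. Let $R^{\mathrm{iid}}(n)$ be the minimax regret when contexts are drawn i.i.d.\ from an unknown distribution.

\begin{theorem}\label{thm:iid}
For arbitrarily large $T$, there is a class with three actions such that $R^{\mathrm{iid}}(n)=O(\sqrt{n\log T})$ for all $n\le T$, and a prior with i.i.d.\ contexts on which Algorithm~\ref{alg:main} has regret $\Omega(T^{3/5})$. The same lower bound holds for \SCB{} with $\yh_t=m_t$ and any fixed $\gamma$.
\end{theorem}

In this class a costly action is informative only when played repeatedly at the same context. With i.i.d.\ contexts, the learner can wait for a context to return. An adaptive adversary would not let it return.

\section{Extensions}\label{sec:ext}

\subsection{General feedback}

Suppose that each model $f$ specifies, besides its losses, an arbitrary law $Q_f(\cdot\mid x,a)$ on a finite set of signals, and that the learner sees only the signal. This covers stochastic contextual partial monitoring, feedback graphs and censored observations. Lemma~\ref{lem:sim} and Theorems~\ref{thm:main}, \ref{thm:worst}(b) and~\ref{thm:char} remain true. Their proofs never use the form of the likelihood, so one only replaces $\mathrm{Ber}(y;f(x,a))$ by $Q_f(y\mid x,a)$.

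\subsection{Competing with the Bayes-optimal policy}

The \emph{harmonic rule} plays $p_t(a)\propto1/\gap_t(a)$ if $r_t>0$, and an action with $\gap_t(a)=0$ otherwise. When there is only one context, the adversary has no choices to make, and the comparison holds prior by prior.

\begin{corollary}\label{cor:bayes}
Let $|\cX|=1$. For every prior $\nu$, however the actions are correlated, and for every $T$, the harmonic rule has Bayesian regret at most $K\cdot\inf_\pi\Reg_T(\pi,\nu)$. The constant $K$ is best possible for this rule.
\end{corollary}

\section{Discussion}

With few actions and adaptive contexts, one exploration rule is near-optimal for every class, and the class matters only through the predictions. Three questions remain.

\paragraph{Explicit oracles.}
The expert in Theorem~\ref{thm:worst} comes from a fixed point theorem. For which classes can it be computed efficiently?

\paragraph{Weaker adversaries.}
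Theorem~\ref{thm:iid} leaves open whether some other simple rule is universal for i.i.d.\ contexts. We also do not know whether Theorem~\ref{thm:main} has an analogue for oblivious adversaries.

\paragraph{Large action spaces.}
By Theorem~\ref{thm:local}, avoiding the factor $K$ takes either structure in the class or a non-local rule. Finding the right structure would be a first step towards a similar theorem for reinforcement learning.

\appendix

\section{Basic technical results}

We use two published facts.

\begin{lemma}[{\citealp[Lemma 3]{FR20}}]\label{lem:igw}
For $\yh,m\in[0,1]^K$ and $p=\IGW_\gamma(\yh)$,
\[
\sum_ap(a)\big(m(a)-\min_bm(b)\big)\le\frac{2K}\gamma+\frac\gamma4\sum_ap(a)(\yh(a)-m(a))^2.
\]
\end{lemma}

The inequality is linear in $p$, so it also holds under randomized tie-breaking.

\begin{lemma}[{\citealp[Section 3.3]{CL06}}]\label{lem:ewa}
Let predictions and outcomes lie in $[0,1]$. Average $N$ experts with weights proportional to $\exp(-L/2)$, where $L$ is an expert's past square loss. On every sequence, the square loss of the average exceeds that of each expert by at most $2\log N$.
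\end{lemma}

\section{Proofs from Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:sim}}

Let $H_t$ be the atom of $\fF_t$ that occurs. It determines $H_0,\dots,H_{t-1}$. The law of the run factors as
\begin{equation}\label{eq:factor}
\Prob(f,H_0)\prod_{t=1}^Tp_t(a_t)\,\mathrm{Ber}(y_t;f(x_t,a_t))\,\Prob(H_t\mid f,H_{t-1},a_t,y_t).
\end{equation}

\paragraph{Marking rounds.}
We add marks $M_t\in\{0,1\}$ to the run. The marked rounds are grouped, in order, into blocks of $n$. The first block opens at time $0$, and a new block opens when the previous one is full. Let $\pi_t$ be the distribution that $\pi$ outputs when given the marked rounds of the open block, followed by $x_t$. Set
\[
q_t=\frac{w_t}{\sum_a\pi_t(a)\gap_t(a)},
\]
with $q_t=0$ if $w_t=0$. If $w_t>0$, then every $\gap_t(a)$ is positive, and
\begin{equation}\label{eq:dom}
q_t\le\frac{w_t}{r_t},\qquad q_t\pi_t(a)\le\frac{w_t}{\gap_t(a)}\le p_t(a)\quad\text{for all }a.
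\end{equation}
So we may define a distribution on $\{0,1\}\times[K]$ by
\[
\kappa_t(1,a)=q_t\pi_t(a),\qquad\kappa_t(0,a)=p_t(a)-q_t\pi_t(a).
\]
The marked process is obtained by replacing $p_t(a_t)$ with $\kappa_t(M_t,a_t)$ in \eqref{eq:factor}.

\paragraph{The regret in marked rounds.}
Summing out $M_T,\dots,M_1$ in this order restores \eqref{eq:factor}. The run therefore keeps its law. Each $\kappa_t$ is determined by $(H_{t-1},M_{1:t-1})$ and does not involve $f$. By Bayes' rule, $f$ has the same law given $(H_{t-1},M_{1:t-1})$ as given $H_{t-1}$. Consequently,
\begin{equation}\label{eq:exact}
\E\big[M_t\Delta_f(x_t,a_t)\big]=\E\Big[q_t\sum_a\pi_t(a)\gap_t(a)\Big]=\E w_t.
\end{equation}

\paragraph{Each block is a game against $\pi$.}
Condition on $f$ and on the process up to the opening of a block. An adversary facing a fresh copy of $\pi$ can continue the process as follows. In round $t$ it tosses a coin with bias $q_t$.
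\begin{itemize}
\item On heads, it presents $x_t$. The algorithm draws $a_t\sim\pi_t$ and receives $y_t$, and the adversary observes both.
\item On tails, it privately draws $a_t\sim\kappa_t(0,\cdot)/(1-q_t)$ and $y_t\sim\mathrm{Ber}(f(x_t,a_t))$.
\end{itemize}
In both cases it then draws $H_t$ from the last factor of \eqref{eq:factor}. If the run ends before $\pi$ has seen $n$ contexts, the adversary presents arbitrary ones, which can only increase the regret.

This adversary has finitely many decision points. Fixing its random choices in advance writes it as a finite mixture of strategies $\chi$. The conditional expectation of the sum of the gaps in the block is thus at most $\psi(f)$.

\paragraph{Final bound.}
At most $1+\frac1n\sum_tM_t$ blocks are opened. Together with \eqref{eq:exact}, this gives
\[
\E\sum_tw_t\le\E\Big[\psi(f)\Big(1+\frac1n\sum_tM_t\Big)\Big].
\]
By \eqref{eq:dom}, $\E[\psi(f)M_t]=\E[\psi(f)q_t]\le\E[\psi(f)w_t/r_t]$, and the first claim follows. If $n\ge T$, only the first block contains marked rounds, which gives the second claim. Finally, for every $\eta>0$ some algorithm satisfies the hypothesis with $\psi\equiv R(n)+\eta$. Letting $\eta\to0$ shows that both bounds hold with $\psi\equiv R(n)$.\qed

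\subsection{Proof of Theorem~\ref{thm:main}}

Under Algorithm~\ref{alg:main}, each action that does not minimize $m_t$ has $p_t(a)\gap_t(a)=r_t/K$. Each minimizer has $\gap_t(a)=r_t$, and has probability at least $1/K$ when $r_t>0$. Therefore
\begin{equation}\label{eq:self}
\lambda_t\ge\frac{r_t}K\qquad\text{and}\qquad\sum_ap_t(a)\gap_t(a)\le2r_t.
\end{equation}
Lemma~\ref{lem:sim} with $w_t=r_t/K$ yields $\E\sum_tr_t\le(K+T/n)\,\E\psi(f)$. By \eqref{eq:self}, the Bayesian regret is at most twice this. For the last claim take $n=\lceil T/K\rceil$ and $\psi\equiv R(n)$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

\paragraph{A per-round inequality.}
Fix a round and drop the index $t$. Put $d=\yh-m$ and $V=\sum_ap(a)d(a)^2$. We claim that
\begin{equation}\label{eq:round}
r\le\frac K{2\gamma}+8\gamma V+4\gamma\lambda r.
\end{equation}
This is clear if $\lambda\ge1/(4\gamma)$. Otherwise choose $a$ with $p(a)\gap(a)<1/(4\gamma)$. Let $b$ minimize $\yh$ and let $g=\yh(a)-\yh(b)$. Since $p(a)\ge1/(K+\gamma g)$,
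\[
r\le\gap(a)<\frac K{4\gamma}+\frac g4.
\]
If $g\le K/\gamma$, then $r\le K/(2\gamma)$. If $g>K/\gamma$, then $\gap(a)<g/2$ and $p(b)\ge1/K\ge p(a)\ge1/(2\gamma g)$. Moreover $m(a)-m(b)\le\gap(a)$, so $d(a)-d(b)>g/2$. Hence
\[
V\ge\frac{d(a)^2+d(b)^2}{2\gamma g}\ge\frac g{16\gamma},
\]
and $r<g/2\le8\gamma V$. This proves \eqref{eq:round}.

The conditional regret of the round equals $r+\sum_ap(a)(m(a)-\min_bm(b))$. Applying Lemma~\ref{lem:igw} and \eqref{eq:round} and summing over rounds, we bound the Bayesian regret by
\begin{equation}\label{eq:sum}
\frac{5KT}{2\gamma}+\frac{33}4\gamma\,\Err+4\gamma\,\E\sum_t\lambda_tr_t.
\end{equation}

\paragraph{The last term.}
Averaging the guarantee of a one-round algorithm over the posterior shows that $r_t\le R(1)\le A$. For $0<\rho\le A$, let $W(\rho)=\E\sum_t\lambda_t\mathbf 1\{r_t\ge\rho\}$. Lemma~\ref{lem:sim} gives
\[
W(\rho)\le A\sqrt T\qquad\text{and}\qquad W(\rho)\le R(n)\Big(1+\frac{W(\rho)}{n\rho}\Big)\quad\text{for all }n.
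\]
Take $n=\lceil4A^2/\rho^2\rceil\le5A^2/\rho^2$. If $n\le T$, then $R(n)\le A\sqrt n\le n\rho/2$, and so $W(\rho)\le2R(n)\le5A^2/\rho$. If $n>T$, then $W(\rho)\le A\sqrt T\le2A^2/\rho$. Splitting the integral at $\rho=A/\sqrt T$, we obtain
\[
\E\sum_t\lambda_tr_t=\int_0^AW(\rho)\,d\rho\le A^2+\frac52A^2\log T.
\]
Substituting this into \eqref{eq:sum} completes the proof.\qed

\section{Proofs from Section~\ref{sec:opt}}

\subsection{From priors to the worst case}

Let $Z=\{(m,v):0\le v\le m(a)\le1\text{ for all }a\}$, a compact convex set. A \emph{forecaster} $U$ maps histories of at most $T$ rounds to $Z$.

For an instance $e=(f,\chi)$ and a history $h$ ending in $x$, put $z_e(h)=(f(x,\cdot),\min_af(x,a))$. Let $L_e(h)$ be the product of the likelihoods of the losses in $h$ if its contexts agree with $\chi$, and zero otherwise. Then $U$ is a version of the Bayes oracle of $\nu$ exactly when
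\begin{equation}\label{eq:version}
\sum_e\nu(e)L_e(h)\big(U(h)-z_e(h)\big)=0\quad\text{for all }h.
\end{equation}

A \emph{scheme} assigns to each $U$ and $h$ a nonempty convex set $\Phi_h(U)$ of distributions on $[K]$. We require that $\Phi_h$ depend only on the values of $U$ at $h$ and its prefixes, and that it have a closed graph. We write $\pi\in\Phi(U)$ if $\pi(h)\in\Phi_h(U)$ for all $h$.

\begin{lemma}\label{lem:fix}
Let $\Phi$ be a scheme. Suppose that $\Reg_T(\pi,\nu)\le C$ whenever $U$ satisfies \eqref{eq:version} for the prior $\nu$ and $\pi\in\Phi(U)$. Then there are $U$ and $\pi\in\Phi(U)$ with $\Reg_T(\pi,e)\le C$ for all instances $e$. If $\cF$ and $\cX$ are finite, $U$ can be taken to satisfy \eqref{eq:version} for some prior.
\end{lemma}

\begin{proof}
Fix a finite set $E$ of instances, and keep only the finitely many histories whose contexts agree with a member of $E$. The triples $(\nu,U,\pi)$ with $\nu$ supported on $E$ form a compact convex subset of a Euclidean space. Map $(\nu,U,\pi)$ to the set of all $(\nu',U',\pi')$ such that
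\begin{itemize}
\item $\nu'$ maximizes $\Reg_T(\pi,\cdot)$ among priors on $E$;
\item $U'$ satisfies \eqref{eq:version} for $\nu$;
\item $\pi'\in\Phi(U)$.
\end{itemize}
These sets are nonempty and convex. The graph is closed, because $\Reg_T(\pi,e)$ is a polynomial in $\pi$ and \eqref{eq:version} is a polynomial equation. Kakutani's theorem gives a fixed point. Extend its $U$ arbitrarily to the other histories, which preserves \eqref{eq:version}, and extend $\pi$ within $\Phi(U)$. Then
\[
\max_{e\in E}\Reg_T(\pi,e)=\Reg_T(\pi,\nu)\le C.
\]
If $\cF$ and $\cX$ are finite, there are finitely many instances of horizon $T$, and we are done.

In general, the pairs $(U,\pi)$ form a compact space in the product topology. For each $e$, the set of pairs with $\pi\in\Phi(U)$ and $\Reg_T(\pi,e)\le C$ is closed. We have shown that any finitely many of these sets intersect. Hence they all do.
\end{proof}

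Each of our three rules, with all randomized tie-breakings allowed, is described by closed conditions that are linear in $p$.
\begin{itemize}
\item For $\IGW_\gamma(\yh)$: $p(a)\big(K+\gamma(\yh(a)-\min_b\yh(b))\big)\ge1$, with equality unless $a$ minimizes $\yh$.
\item For Algorithm~\ref{alg:main}: $p(a)(m(a)-v)\ge(\min_bm(b)-v)/K$, with equality unless $a$ minimizes $m$.
\item For the harmonic rule: $p(a)(m(a)-v)$ is the same for all $a$.
\end{itemize}
The equalities in the first two cases pass to limits because being a non-minimizer is an open condition. So each rule defines a scheme.

\subsection{Proof of Theorem~\ref{thm:worst}}

Part (b) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:fix}.

For (a), let $\yh^U$ be the average of Lemma~\ref{lem:ewa}, applied to $B$ and the $m$-component of $U$. The first property holds for every $U$. The prediction $\yh^U(h)$ is continuous in the values of $U$ at $h$ and its prefixes, so \SCB{} with the oracle $\yh^U$ is a scheme.

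Suppose that $U$ is a version of the Bayes oracle of $\nu$. Then $\E[y_t\mid h_t,a_t]=m_t(a_t)$, and Lemma~\ref{lem:ewa} gives
\[
\Err=\E\sum_t\Big[(\yh^U_t(a_t)-y_t)^2-(m_t(a_t)-y_t)^2\Big]\le2\log2.
\]
By Theorem~\ref{thm:fixed} and $A\ge1$, the Bayesian regret is at most
\[
\frac{3KT}\gamma+24\gamma A^2\log(eT)=17A\sqrt{KT\log(eT)}.
\]
Lemma~\ref{lem:fix} now supplies the expert.\qed

\subsection{Proof of Theorem~\ref{thm:char}}

Lemma~\ref{lem:sim} gives $\mathfrak C(T)\le R(T)$. The harmonic rule has conditional regret exactly $K\lambda_t$ in round $t$. Its Bayesian regret is thus at most $K\mathfrak C(T)$ for every prior, and Lemma~\ref{lem:fix} gives $R(T)\le K\mathfrak C(T)$.

Next, take a run of any length, and let $KN$ be its expected number of $\eps$-hard rounds. Apply Lemma~\ref{lem:sim} with $n=T$, with $w_t=\eps/K$ in hard rounds and $w_t=0$ in the others. This gives $\eps N\le R(T)(1+N/T)$, and so
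\[
R(T)\ge\frac{\eps NT}{N+T}\ge\frac\eps2\min\{T,N\}.
\]
Taking the supremum over runs proves the lower bound.

For the upper bound, \eqref{eq:self} shows that every round of Algorithm~\ref{alg:main} with $r_t\ge\eps$ is $\eps$-hard. Its Bayesian regret is therefore at most
\[
2\,\E\sum_tr_t=2\int_0^1\E\,\#\{t\le T:r_t\ge\eps\}\,d\eps\le2\int_0^1\min\{T,\dim_\eps(\cF)\}\,d\eps.
\]
We conclude by Lemma~\ref{lem:fix}.\qed

\subsection{Proof of Proposition~\ref{prop:pot}}

Suppose that $\Psi$ exists, and let $\beta_t$ be the law of $f$ given $\fF_t$ in some run. Pass from $\beta_{t-1}$ to $\beta_t$ by conditioning first on $(a_t,y_t)$ and then on the rest of $\fF_t$. By concavity, neither step increases $\Psi$ in expectation. In a hard round, the first step decreases it by at least one. So the expected number of hard rounds is at most $D$.

Conversely, let $\Psi(\beta)$ be the supremum of the expected number of hard rounds over runs with $f\sim\beta$. Two runs can be padded to the same length and mixed, with the choice between them revealed in $\fF_0$. Hence $\Psi$ is concave. Starting with a hard round and continuing with a near-optimal run for $\beta'$ shows that $\Psi(\beta)\ge1+\E\Psi(\beta')$.

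For the last claim, fix an $\eps$-hard triple and put $\zeta_a=m(a)-f(x,a)$. Since $\gap(a)\ge r$,
\[
\min_bm(b)-f(x,a)=\zeta_a-\gap(a)+r\le\zeta_a-\frac{\gap(a)}2+\frac r2\le\frac{\zeta_a^2}{2\gap(a)}+\frac r2.
\]
The maximum of the left side over $a$ has expectation $r$. Therefore
\[
\eps\le r\le\sum_a\frac{\E\zeta_a^2}{\gap(a)}\le\frac K\eps\sum_ap(a)\,\E\zeta_a^2.
\]
By Pinsker's inequality, the expected decrease in entropy is at least $2\sum_ap(a)\E\zeta_a^2\ge2\eps^2/K$.\qed

\section{Proofs from Section~\ref{sec:limits}}

Both constructions use the following loss vectors, indexed by a sign $s$ and with $\eps\le1/200$. Actions $1$ and $2$ have losses $\frac18-\eps s$ and $\frac18+\eps s$. Each action $a\ge3$ has loss $\frac12$ if $s=+1$. If $s=-1$, it has loss $\frac12+\frac14\xi$, for a further sign $\xi$ that we call its \emph{mask}.

The worse of the first two actions has gap $2\eps$, and each action $a\ge3$ has gap at least $1/8$. For one sample of action $1$ or $2$, the Kullback--Leibler divergence between the two values of $s$ is at most $40\eps^2$. This follows from $\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u'))\le(u-u')^2/(u'(1-u'))$. One sample of an action with a fresh uniform mask is a fair coin, whatever $s$ is.

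\subsection{Proof of Theorem~\ref{thm:local}}

Let $\eps=1/(100KD)$, so that $\eps T=KD$ and $\eps^2T=1/100$. The contexts are pairs $(u,i)\in\mathbb F_2^D\times[T]$. For each $j\in\{3,\dots,K\}$ we define a class $\cF_j$. Its members are indexed by a sign $s$, a key $z\in\mathbb F_2^D$ and signs $\xi_{i,a}$. At the context $(u,i)$, action $j$ has mask $(-1)^{\langle z,u\rangle}$, and every other action $a\ge3$ has mask $\xi_{i,a}$.

\paragraph{The minimax regret of $\cF_j$.}
Always playing action $1$ gives $R(n)\le2\eps n=2DKn/T$. Alternatively, play action $j$ for $N=64D$ rounds. Declare $s=-1$ if some $z$ satisfies
\[
\sum_{t\le N}(-1)^{\langle z,u_t\rangle}\Big(y_t-\frac12\Big)\ge\frac N8,
\]
declare $s=+1$ otherwise, and commit to the corresponding action. When $s=+1$, each summand has conditional mean $0$ for every $z$. When $s=-1$, it has conditional mean $1/4$ for the true key. By the Azuma--Hoeffding inequality, the error probability is at most $2^De^{-N/32}\le e^{-D}$ for any context strategy. So $R(n)\le64D+2KDe^{-D}\le65D$ for $n\le T$ and large $D$.

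\paragraph{An ideal process.}
Let $s$ be uniform, let actions $1$ and $2$ behave as above, and let all other actions return fair coins. In each round, give the rule the law of a loss vector whose sign follows the current posterior of $s$ and whose masks are independent and uniform. This process does not involve $j$.

Stop after round $T$, or once the actions $a\ge3$ have been played $N_0=(K-2)D/100$ times in total. Some action $j\ge3$ is played at most $D/100$ times in expectation. Fix this $j$. It is played more than $D/2$ times with probability at most $1/50$.

Call the outcome \emph{bad} if the count $N_0$ is reached, or if suboptimal actions are played at least $T/2$ times. Every complete action sequence is bad for at least one value of $s$. By Pinsker's inequality, the laws of the process under the two signs are within total variation distance $\sqrt{20\eps^2T}<1/2$. The outcome is thus bad with probability at least $1/4$.

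\paragraph{Comparison with the real process.}
On $\cF_j$, let $s$, $z$ and $\xi$ be independent and uniform, and let $x_t=(u_t,t)$ with independent uniform $u_t$. Attach such vectors $u_t$ to the ideal process too. Call round $t$ \emph{fresh} if $u_t$ lies outside the span of $\{u_i:i<t,\ a_i=j\}$.

Suppose that rounds $1,\dots,t$ are fresh. Then $u_t$ and the vectors at earlier plays of $j$ are linearly independent, so their inner products with a uniform key are independent fair bits. After averaging over $z$ and $\xi$, each play of an action $a\ge3$ contributes a factor $1/2$ to the likelihood. The posterior law of $f(x_t,\cdot)$ is then the law used in the ideal process. It follows that a sign and a history with only fresh rounds have the same joint probability in both processes.

While $j$ has been played at most $D/2$ times, each round fails to be fresh with probability at most $2^{-D/2}$. So for large $D$, the real process has a bad outcome with probability at least
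\[
\frac14-\frac1{50}-T2^{-D/2}\ge\frac15.
\]
A bad outcome costs at least $\min\{N_0/8,\eps T\}=N_0/8$. The Bayesian regret is at least $N_0/40\ge KD/12000$.\qed

\subsection{Proof of Theorem~\ref{thm:iid}}

Let $k$ be large, $\eps=1/k$ and $T=\lfloor k^{5/2}/20\rfloor$. The contexts are pairs $(j,i)\in[k]^2$, and we call $j$ the \emph{group}. A member of the class has an arbitrary sign $s_j$ for each group, and an arbitrary mask $\xi_{j,i}$ for action $3$ at each context.

\paragraph{Upper bound.}
Let $L=\lceil32\log(2T)\rceil$. In each group, remember the first context that appears. Play action $3$ at its first $L$ occurrences, and action $1$ at the other contexts of the group. Then declare $s_j=+1$ if the mean of the $L$ samples is within $1/8$ of $1/2$, declare $s_j=-1$ otherwise, and commit. Given the contexts, each declaration is wrong with probability at most $2e^{-L/32}\le1/T$. Wrong declarations therefore cost at most $1$ in total.

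Let $\mu_j$ be the law of the context within group $j$. The expected number of rounds in this group up to the declaration is at most $L\,\E_{i\sim\mu_j}[1/\mu_j(i)]\le Lk$. These rounds cost at most $L+2\eps Lk=3L$. Comparing also with the algorithm that always plays action $1$, we find
\[
R^{\mathrm{iid}}(n)\le\min\{2n/k,\ 4kL\}\le\sqrt{8Ln}\qquad(n\le T).
\]

\paragraph{Lower bound.}
Let all signs, masks and contexts be independent and uniform. Since $\eps T=\Theta(T^{3/5})$, it suffices to prove a lower bound of order $\eps T$.

The predicted gap of action $3$ always lies in $[1/8,1]$. For fixed $\gamma$, this gives $c\le p_t(3)\le8c$ with $c=1/(3+\gamma)$. If $c\ge\eps$, the regret is at least $\eps T/8$. Otherwise $p_t(3)\le8\eps$ in every round. Algorithm~\ref{alg:main} also has $p_t(3)\le8\eps$, because $r_t\le\eps$.

An algorithm with $p_t(3)\le8\eps$ can be implemented by tossing independent coins with bias $8\eps$ in advance, and playing action $3$ only in rounds that show heads. Fix $t$, and let $j$ be the group of $x_t$. The probability that two earlier rounds with heads share a context in group $j$ is at most
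\[
\frac{T^2}2\cdot(8\eps)^2\cdot k^{-3}\le0.08.
\]
Condition on contexts and coins for which this does not happen, and on the parameters of the other groups. All earlier samples of action $3$ in group $j$ are then fair coins. The laws of the history under $s_j=\pm1$ have divergence at most $40\eps^2N$, where $N$ is the number of earlier rounds in group $j$.

Since $\E N\le T/k$, the resulting total variation bound has expectation at most $\sqrt{20\eps^2T/k}\le k^{-1/4}$. So $a_t$ is suboptimal with probability at least $(1-0.08-k^{-1/4})/2\ge1/4$. Summing over $t$ gives regret at least $\eps T/2$.\qed

\section{Proofs from Section~\ref{sec:ext}}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
With one context, an instance is determined by $f$. Every algorithm $\pi$ therefore satisfies the hypothesis of Lemma~\ref{lem:sim} with $n=T$ and $\psi(f)=\Reg_T(\pi,f)$. The harmonic rule has Bayesian regret $K\,\E\sum_t\lambda_t\le K\cdot\Reg_T(\pi,\nu)$.

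For tightness, let action $1$ have loss $1/2$, let action $2$ have loss $0$ or $1$ with equal prior probability, and let all other actions have loss $1$. Trying action $2$ once gives Bayesian regret $1/4$. The harmonic rule tries it with probability tending to one as $T\to\infty$, so it spends $1/4-o(1)$ on that action. It spends the same amount on each of the $K$ actions.
\end{proof}

\end{document}
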